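# A Short Proof of the Type-p Robust Regression Bounds

Claude

*Autonomous unpublished manuscript*

The type-$p$ robust regression model of Sim, Zhao and Zhou lies between a Wasserstein worst-case loss and a $p$th-root regularized loss, and it coincides with one of them in three cases. The original proof imports a separate published result for each case. We prove the whole theorem in about a page, using Minkowski's inequality and the definitions. The main step concerns $p=1$ with an arbitrary support set, where we write down an optimal multiplier and verify it by randomizing between two perturbations of the sample. The shortest earlier argument we know for this case establishes the concavity of a value function and takes its Legendre transform twice. Ours needs neither step. We also recover the conic reformulations and the robust satisficing guarantee.

*Key words*: regression, regularization, robust optimization, Wasserstein distance, robust satisficing

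*History*: January 2027.

## 1. Introduction

A regression model that fits its training data closely may still predict poorly. One remedy is to penalize the coefficients, and another is to train against perturbations of the data. The two often lead to the same optimization problem (*e.g.,* Xu et al. 2010, Bertsimas and Copenhaver 2018). For perturbations measured in the Wasserstein distance, Shafieezadeh-Abadeh et al. (2019) obtain such an equivalence for convex Lipschitz losses, and Blanchet et al. (2019) obtain one for the square loss.

Sim et al. (2021) consider the $p$th power of a convex Lipschitz loss on a general support set. Their central result, Theorem 4, places a tractable type-$p$ objective between the exact worst-case loss and a regularized loss, and gives three cases of equality. Their proof of these cases cites strong duality for the type-1 Wasserstein ball, the evaluation of a penalized supremum over the whole space, and the theorem of Blanchet et al. (2019).

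Elementary arguments are known when the support is the whole space. Gao et al. (2017) use the growth of the loss at infinity. Montiel Olea et al. (2022) attain the worst case for powers of the absolute loss by perturbing each sample in proportion to its residual. Wu et al. (2022) characterize the convex Lipschitz losses for which $p$th-root regularization is exact, and Chu et al. (2024) give sufficient conditions without using duality. These results do not cover $p=1$ on a general support, where the worst-case loss can be strictly smaller than the regularized loss.

That case rests on strong duality. Mohajerin Esfahani and Kuhn (2018) and Blanchet and Murthy (2019) derive it from infinite-dimensional convex duality. Gao and Kleywegt (2016) analyze the optimality conditions of the dual problem and mix two perturbations obtained from them. The shortest proof we know is that of Zhang et al. (2022), which is adopted in the survey of Kuhn et al. (2024). It shows that the worst-case loss is concave in the radius, computes its Legendre transform, and applies the biconjugation theorem. A recent treatment on compact spaces also uses this concavity (*Mathematical Foundations* 2026, Theorem 10.19).

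In this paper, we prove the full theorem of Sim et al. (2021) without invoking any of these results. For $p=1$ we keep the radius fixed and define the multiplier by a formula, which a single inequality then verifies. This device is the classical one-dimensional extension step of the Hahn–Banach theorem (see Rudin 1991, proof of Theorem 3.2). Our contribution is to apply it directly to pairs of perturbed samples, so that no duality theory remains in the proof. The other steps use known ideas, which we credit in Section 2. All proofs are in Appendix A.

**Notation.** We write $[S]=\{1,\dots,S\}$ and $(x)^+=\max\{x,0\}$. Random variables carry a tilde, and $\mathcal P_0(\mathcal Z)$ is the set of distributions on $\mathcal Z$. We fix a norm $\|\cdot\|$ on $\mathbb R^{N+1}$, with dual norm $\|\cdot\|_*$. For a vector $\boldsymbol x$ with $S$ entries, possibly infinite, we put $|\boldsymbol x|_p=(\frac1S\sum_s|x_s|^p)^{1/p}$.

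## 2. Robust regression and its bounds

Let $\mathcal Z\subseteq\mathbb R^{N+1}$ be a Borel set, and let $\hat{\mathbb P}$ be the empirical distribution of samples $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_S\in\mathcal Z$. The set $\mathcal Z$ need not be convex, closed or bounded.

**Definition 1 (loss function).** A loss function is a convex Lipschitz function $\ell:\mathbb R\to\mathbb R_+$. We denote its least Lipschitz constant by $L$ and assume $L>0$.

Fix $p\in[1,\infty)$, a radius $r\ge0$, and coefficients $\alpha$ and $\bar{\boldsymbol\beta}=(\boldsymbol\beta,-1)$. We abbreviate

$$f(\boldsymbol z)=\ell(\alpha+\boldsymbol z^\top\bar{\boldsymbol\beta}),\qquad K=L\|\bar{\boldsymbol\beta}\|_*,\qquad R_0=\big(\mathbb E_{\hat{\mathbb P}}[f^p(\tilde{\boldsymbol z})]\big)^{1/p}.$$

Let $\mathcal F(\hat{\mathbb P})$ be the set of distributions $\mathbb Q$ of pairs $(\tilde{\boldsymbol z},\tilde{\boldsymbol v})\in\mathcal Z^2$ with $\tilde{\boldsymbol v}\sim\hat{\mathbb P}$. We call $(\mathbb E_{\mathbb Q}[\|\tilde{\boldsymbol z}-\tilde{\boldsymbol v}\|^p])^{1/p}$ the *cost* of $\mathbb Q$ and $(\mathbb E_{\mathbb Q}[f^p(\tilde{\boldsymbol z})])^{1/p}$ its *loss*. The Wasserstein distance $\Delta_p(\mathbb P,\hat{\mathbb P})$ is the infimum of the cost over those $\mathbb Q$ with $\tilde{\boldsymbol z}\sim\mathbb P$.

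### Type-p bounds

For $\kappa\ge0$, define

$$\Phi(\kappa)=\sup_{\mathbb Q\in\mathcal F(\hat{\mathbb P})}\Big(\mathbb E_{\mathbb Q}\Big[\big((f(\tilde{\boldsymbol z})-\kappa\|\tilde{\boldsymbol z}-\tilde{\boldsymbol v}\|)^+\big)^p\Big]\Big)^{1/p}.\tag{1}$$

The worst-case loss, the type-$p$ robust objective and the regularized loss are, respectively,

$$A=\sup_{\mathbb P\in\mathcal P_0(\mathcal Z):\,\Delta_p(\mathbb P,\hat{\mathbb P})\le r}\big(\mathbb E_{\mathbb P}[f^p(\tilde{\boldsymbol z})]\big)^{1/p},\qquad B=\min_{\kappa\ge0}\{\kappa r+\Phi(\kappa)\},\qquad C=R_0+Kr.$$

**THEOREM 1. (Theorem 4 of Sim et al. 2021).** *The minimum defining $B$ is attained, and $A\le B\le C$. Moreover,*

1. *$B=C$ if $\mathcal Z=\mathbb R^{N+1}$;*
2. *$A=B$ if $p=1$;*
3. *$A=B$ if $\mathcal Z=\mathbb R^{N+1}$ and $\ell(w)=L|w|$.*

Sim et al. (2021) state the third case for $p=2$. Its extension to every $p$ is known (*e.g.,* Wu et al. 2022) and requires no extra work here.

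The idea for the second case can be drawn in the plane. Move each sample to some point of $\mathcal Z$, and plot the mean distance $d$ against the resulting mean loss $m$. Take one plotted point on each side of the vertical line $d=r$. Randomizing between them spends the budget exactly, so the chord joining them passes on or below $(r,A)$. Hence some line through $(r,A)$ lies on or above every plotted point. For $r>0$ its slope can be taken to be

$$\kappa^*=\inf_{(d,m):\,d<r}\frac{A-m}{r-d},\tag{2}$$

and this slope is an optimal multiplier.

### Explicit formulations

The proof also yields the tractable forms of the model. They involve the quantities

$$\tau_s(\kappa)=\sup_{\boldsymbol z\in\mathcal Z}\{f(\boldsymbol z)-\kappa\|\boldsymbol z-\hat{\boldsymbol z}_s\|\},\qquad s\in[S].$$

**COROLLARY 1. (Theorem 3 of Sim et al. 2021).** *We have*

$$B=\min\big\{\kappa r+|\boldsymbol t|_p\ :\ \kappa\ge0,\ \boldsymbol t\in\mathbb R^S,\ \tau_s(\kappa)\le t_s\ \ \forall s\in[S]\big\}.$$

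1. *If $\mathcal Z$ is convex and $\ell(w)=\max_{i\in[I]}\{a_iw+b_i\}$, then $\tau_s(\kappa)\le t_s$ if and only if, for each $i\in[I]$, some $\boldsymbol\eta$ with $\|\boldsymbol\eta\|_*\le\kappa$ satisfies*
$$a_i\alpha+b_i+\hat{\boldsymbol z}_s^\top\boldsymbol\eta+\sup_{\boldsymbol z\in\mathcal Z}(a_i\bar{\boldsymbol\beta}-\boldsymbol\eta)^\top\boldsymbol z\le t_s.\tag{3}$$
2. *If $\mathcal Z=\mathbb R^{N+1}$, then $\tau_s(\kappa)\le t_s$ if and only if $\kappa\ge K$ and $f(\hat{\boldsymbol z}_s)\le t_s$.*

Minimizing over the coefficients gives the formulations of Sim et al. (2021). The convexity of $\mathcal Z$ in the first item is left implicit there, and it cannot be dropped. For example, take $f(x,y)=|y|$, the $\ell_1$-norm, $\mathcal Z=\{(0,0),(1,1),(-1,1)\}$ and one sample at the origin. Then $\tau_1(1/2)=0$, whereas (3) for the piece $y$ with $t_1=0$ forces $\eta_2\ge1$.

### Relation to earlier proofs

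The table compares our proof with the original and with the shortest earlier argument we know for each claim.

| Claim | Sim et al. (2021) | Shortest earlier route | This paper |
|---|---|---|---|
| $A\le B\le C$ | Lagrangian relaxation, Minkowski's inequality twice | The same | Minkowski's inequality once |
| Case 1 | Cited | Growth along a ray | The same idea, in one display |
| Case 2 | Cited | Concavity in the radius, Legendre transform, biconjugation (Zhang et al. 2022) | Formula (2) and one randomization |
| Case 3 | Cited | Perturbation along the residuals (Montiel Olea et al. 2022) | The same perturbation |

The use of Minkowski's inequality and identity (5) below are due to Sim et al. (2021). The ray argument is standard in convex analysis (see Rockafellar 1970, Sections 8 and 10).

The main saving over a proof assembled from the third column is in case 2. We never vary the radius or form a conjugate, and we do not rely on a theorem to supply the multiplier. Unlike Gao and Kleywegt (2016), we mix two *arbitrary* perturbations, so no optimality conditions or approximate maximizers have to be analyzed. These earlier duality theorems hold in greater generality than Theorem 1 requires. However, the three steps listed in the table remain when the proof of Zhang et al. (2022) is specialized to an empirical distribution.

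## 3. Consequences for robust satisficing

Given a target $T\ge0$ and a feasible set $\bar{\mathcal D}$ of coefficients, the type-$p$ robust satisficing model of Sim et al. (2021) is

$$\min\big\{\kappa\ :\ \Phi(\kappa)\le T,\ \kappa\ge0,\ (\alpha,\bar{\boldsymbol\beta})\in\bar{\mathcal D}\big\}.\tag{4}$$

The reformulation and the guarantee in their Theorems 5 and 6 follow from the same argument.

**COROLLARY 2.** *The constraint $\Phi(\kappa)\le T$ holds if and only if some $\boldsymbol t\in\mathbb R^S$ satisfies $|\boldsymbol t|_p\le T$ and $\tau_s(\kappa)\le t_s$ for all $s\in[S]$. Suppose the samples are drawn independently from $\mathbb P^*\in\mathcal P_0(\mathcal Z)$, with joint law $\mathbb P^S$. Then every feasible solution of Problem (4), chosen measurably from the samples, satisfies*

$$\mathbb P^S\Big[\big(\mathbb E_{\mathbb P^*}[f^p(\tilde{\boldsymbol z})]\big)^{1/p}>T+\kappa r\Big]\le\mathbb P^S\big[\Delta_p(\mathbb P^*,\hat{\mathbb P})>r\big]\qquad\forall r\ge0.$$

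## 4. Conclusion

The type-$p$ regression bounds and all their stated cases of equality can be proved directly from the definitions. The bounds use one triangle inequality. Each equality then comes from one operation on the data: sending a point along a ray, randomizing between two perturbed samples, or stretching the residuals. The randomization replaces Wasserstein duality and gives a formula for an optimal multiplier.

## A. Proof of Results

**Proof of Theorem 1.** Choose $\boldsymbol u$ with $\|\boldsymbol u\|=1$ and $\boldsymbol u^\top\bar{\boldsymbol\beta}=\|\bar{\boldsymbol\beta}\|_*$. The function $f$ is nonnegative, convex and $K$-Lipschitz on $\mathbb R^{N+1}$. No smaller Lipschitz constant works, because $f(t\boldsymbol u)=\ell(\alpha+t\|\bar{\boldsymbol\beta}\|_*)$.

A *move* is a tuple $(\boldsymbol z_1,\dots,\boldsymbol z_S)\in\mathcal Z^S$. We identify it with the member of $\mathcal F(\hat{\mathbb P})$ that puts mass $1/S$ on each pair $(\boldsymbol z_s,\hat{\boldsymbol z}_s)$. By the definition of $A$, any member of $\mathcal F(\hat{\mathbb P})$ with cost at most $r$ has loss at most $A$.

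*The bounds.* Since $\tau_s(\kappa)\ge f(\hat{\boldsymbol z}_s)\ge0$, the positive part in (1) is at most $\tau_s(\kappa)$ when $\tilde{\boldsymbol v}=\hat{\boldsymbol z}_s$. Moves approach these $S$ suprema simultaneously, so

$$\Phi(\kappa)=|\boldsymbol\tau(\kappa)|_p.\tag{5}$$

For $\kappa\ge K$, the Lipschitz property gives $\tau_s(\kappa)=f(\hat{\boldsymbol z}_s)$, and hence $\Phi(\kappa)=R_0$. Each $\tau_s$ is a supremum of affine functions, so $\Phi$ is lower semicontinuous. The minimum defining $B$ is therefore attained in $[0,K]$, and the choice $\kappa=K$ shows that $B\le C$.

If $\Delta_p(\mathbb P,\hat{\mathbb P})\le r$ and $\varepsilon>0$, choose $\mathbb Q\in\mathcal F(\hat{\mathbb P})$ with $\tilde{\boldsymbol z}\sim\mathbb P$ and cost at most $r+\varepsilon$. Minkowski's inequality, applied to

$$0\le f(\tilde{\boldsymbol z})\le\big(f(\tilde{\boldsymbol z})-\kappa\|\tilde{\boldsymbol z}-\tilde{\boldsymbol v}\|\big)^++\kappa\|\tilde{\boldsymbol z}-\tilde{\boldsymbol v}\|,$$

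gives $(\mathbb E_{\mathbb P}[f^p(\tilde{\boldsymbol z})])^{1/p}\le\Phi(\kappa)+\kappa(r+\varepsilon)$ for every $\kappa\ge0$. Letting $\varepsilon\to0$ yields $A\le B$.

*Case 1.* Suppose that $\tau_s(\kappa)<\infty$ for some $s$. For all $\boldsymbol x,\boldsymbol h\in\mathbb R^{N+1}$ and $t\ge1$, convexity and $f\ge0$ give

$$f(\boldsymbol x+\boldsymbol h)-f(\boldsymbol x)\le\frac{f(\boldsymbol x+t\boldsymbol h)-f(\boldsymbol x)}{t}\le\frac{\tau_s(\kappa)+\kappa\|\boldsymbol x-\hat{\boldsymbol z}_s\|}{t}+\kappa\|\boldsymbol h\|.$$

Letting $t\to\infty$ shows that $f$ is $\kappa$-Lipschitz, so $\kappa\ge K$. Thus $\Phi=\infty$ on $[0,K)$, and $B=C$.

*Case 2.* If $r=0$, then $A\ge R_0=C$ and we are done. Let $r>0$, and write $(d,m)$ for the cost and loss of a move:

$$d=\frac1S\sum_{s\in[S]}\|\boldsymbol z_s-\hat{\boldsymbol z}_s\|,\qquad m=\frac1S\sum_{s\in[S]}f(\boldsymbol z_s).$$

We have $m\le A<\infty$ whenever $d\le r$, and the unperturbed sample has $d=0$. Hence the number $\kappa^*$ in (2) is finite and nonnegative, and

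$$m+\kappa^*(r-d)\le A\tag{6}$$

holds for every move with $d\le r$.

Now take two moves $(d,m)$ and $(d',m')$ with $d<r<d'$, and mix them with weights proportional to $d'-r$ and $r-d$. The mixture has cost exactly $r$, so its loss is at most $A$. This says that $(d'-r)(m-A)+(r-d)(m'-A)\le0$, that is,

$$\frac{m'-A}{d'-r}\le\frac{A-m}{r-d}.$$

Taking the infimum on the right gives $m'-A\le\kappa^*(d'-r)$. So (6) holds for every move. Taking the supremum in (6) over each $\boldsymbol z_s$ and using (5), we obtain $\kappa^*r+\Phi(\kappa^*)\le A$. Hence $B\le A$.

*Case 3.* Write the residuals as $\alpha+\hat{\boldsymbol z}_s^\top\bar{\boldsymbol\beta}=\sigma e_s$, where $\sigma\ge0$ and $|\boldsymbol e|_p=1$. If all residuals vanish, take $\sigma=0$ and any such $\boldsymbol e$. Then $R_0=L\sigma$. The move $\boldsymbol z_s=\hat{\boldsymbol z}_s+re_s\boldsymbol u$ has cost $r$ and residuals $(\sigma+r\|\bar{\boldsymbol\beta}\|_*)e_s$. Its loss is $L\sigma+Kr=C$, so $A\ge C$. □

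**Proof of Corollary 1.** The formula for $B$ follows from (5) and $\tau_s\ge0$. For the second item, we showed above that $\tau_s(\kappa)=f(\hat{\boldsymbol z}_s)$ when $\kappa\ge K$, and that $\tau_s(\kappa)=\infty$ when $\kappa<K$.

For the first item, let $g_i(\boldsymbol z)=a_i(\alpha+\boldsymbol z^\top\bar{\boldsymbol\beta})+b_i$, so that $f=\max_ig_i$. Inequality (3) says that

$$g_i(\boldsymbol z)\le t_s+\boldsymbol\eta^\top(\boldsymbol z-\hat{\boldsymbol z}_s)\qquad\forall\boldsymbol z\in\mathcal Z.\tag{7}$$

If this holds for each $i$ with some $\|\boldsymbol\eta\|_*\le\kappa$, then $\tau_s(\kappa)\le t_s$.

Conversely, suppose that $\tau_s(\kappa)\le t_s$. Fix $i$, and put $h(\boldsymbol x)=\sup_{\boldsymbol z\in\mathcal Z}\{g_i(\boldsymbol z)-\kappa\|\boldsymbol z-\boldsymbol x\|\}$. Since $h(\hat{\boldsymbol z}_s)\le t_s$, the triangle inequality shows that $h$ is finite and $\kappa$-Lipschitz. It is concave, being the supremum over a convex set of a jointly concave function. A finite concave function on $\mathbb R^{N+1}$ has a supergradient at every point (Rockafellar 1970, Theorem 23.4). Let $\boldsymbol\eta$ be one at $\hat{\boldsymbol z}_s$. The Lipschitz bound gives $\|\boldsymbol\eta\|_*\le\kappa$, and for $\boldsymbol z\in\mathcal Z$,

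$$g_i(\boldsymbol z)\le h(\boldsymbol z)\le h(\hat{\boldsymbol z}_s)+\boldsymbol\eta^\top(\boldsymbol z-\hat{\boldsymbol z}_s).$$

This proves (7). □

**Proof of Corollary 2.** The reformulation follows from (5) and $\tau_s\ge0$. On the event $\Delta_p(\mathbb P^*,\hat{\mathbb P})\le r$, Theorem 1 gives

$$\big(\mathbb E_{\mathbb P^*}[f^p(\tilde{\boldsymbol z})]\big)^{1/p}\le A\le B\le\kappa r+\Phi(\kappa)\le\kappa r+T.$$

Taking complements proves the guarantee. □
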